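# An Internal Model Principle for the Integral Kernels of Dynamical State Feedbacks with Input Delay

Claude

*Autonomous unpublished manuscript*

***Abstract*— The linear dynamical state feedbacks of Feng, Zhang and Wei combine free gains with a finite dictionary of integral kernels, which is assumed to contain the kernel of a predictor. We determine how much of that assumption is needed for a stabilizable linear plant with $p$ inputs and a known constant input delay. Stabilizing gains exist at every delay if and only if each eigenvalue in the open right half-plane, of algebraic multiplicity $\mu$, occurs at least $\lceil\mu/p\rceil$ times among the exponents of the dictionary. This can take up to $p$ times fewer kernels than a predictor. When these eigenvalues are semisimple, a Blaschke product gives the delay limit of any dictionary, up to an error linear in its size. We also characterize the dictionaries for which the associated Krasovskiĭ synthesis inequality is feasible at every delay. That condition is strictly stronger than the existence of stabilizing gains and strictly weaker than the predictor assumption.**

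## I. Introduction

A stabilizable input delay system

$$\dot x(t)=Ax(t)+Bu(t-r),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^p,\tag{1}$$

can be stabilized for any $r>0$ by feeding back the predicted state $e^{Ar}x(t)+\int_{-r}^0e^{-A\tau}Bu(t+\tau)\,d\tau$ [2], [3]. It suffices to predict the modes that do not decay [4]. Prescribing $\dot u$ instead of $u$ makes the integral safe to discretize [5], [6].

Feng, Zhang and Wei [1] enlarged this family to the linear dynamical state feedbacks (LDSFs)

$$\dot u(t)=K_1\chi(t)+K_2\chi(t-r)+K_3\int_{-r}^0 f(\tau)\otimes\chi(t+\tau)\,d\tau.\tag{2}$$

Here $\chi=(x,u)$, the gains are free, and the *dictionary* $f$ is a vector of $d$ exponential polynomials. The gains are computed from a bilinear matrix inequality, derived from a Krasovskiĭ functional with the same dictionary. The authors stress that (2) need not be read as a predictor. Nevertheless, their Assumption 1 places the predictor kernel in the span of $f$.

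We ask whether prediction can really be dispensed with: *what must the dictionary know about the plant?* The question has a computational side, because the inequality has $O(d^2(n+p)^2)$ unknowns.

The closest results known to us concern feedback without any integral. Lin and Fang [7] showed that static low gain feedback handles every delay when $A$ has no eigenvalue in the open right half-plane, and showed by an example that this fails in general; see also [8]. Necessary conditions for static output feedback with several pointwise delays appear in [9]. For exponentially unstable plants, sequential predictors [10], [11] and finite element approximations [12] avoid the integral by increasing the order of the controller. On the analysis side, Legendre-based Krasovskiĭ conditions become necessary for stability as their order grows [13]. These results do not identify which finite dictionaries suffice, either for (2) or for its synthesis inequality.

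We give necessary and sufficient conditions for both. They resemble the internal model principle of regulation theory [14], in that the controller must contain a copy of the unstable spectrum. Here, however, the copy can be divided among the input channels. The difficulty in proving necessity is that the gains are unbounded and may depend on the delay. We overcome it with a localization lemma whose constants depend only on the dimensions.

Section II defines stabilizability and certifiability for a dictionary. Section III states the results, Section IV gives examples, and Section V concludes. Proofs are in the Appendix.

**Notation:** $\mathbb C_+$ is the open right half-plane. An eigenvalue is *unstable* if it lies in $\mathbb C_+$. The set of distinct unstable eigenvalues of $A$ is $\Lambda_+$, and $\mu(\lambda)$ is the algebraic multiplicity. The pair $(A_+,B_+)$ is the part of $(A,B)$ belonging to $\Lambda_+$ in a spectral decomposition. We write $|v|_S^2=v^*Sv$, and use $\otimes$ and $\oplus$ for the Kronecker product and the direct sum. Zero counts as an imaginary number.

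## II. Problem Formulation

Throughout, $(A,B)$ is real and stabilizable. We allow $B$ to have dependent columns, so an unconnected input acts as an auxiliary controller state.

### A. Dictionaries and Their Exponents

A dictionary is a real function $f$ with $d\ge0$ linearly independent components such that $f'=Mf$ for some matrix $M$. Let

$$m(s)=\det(sI+M)=\prod_{i=1}^d(s-\lambda_i),\qquad b(s)=\prod_{\lambda_i\in\mathbb C_+}\frac{s-\lambda_i}{s+\bar\lambda_i}.\tag{3}$$

We call the $\lambda_i$ the *exponents* and write $\kappa(\lambda)$ for the multiplicity of $\lambda$ as a root of $m$. The span $\mathcal F$ of the components has the complex basis $\tau^je^{-\lambda\tau}$, $0\le j<\kappa(\lambda)$. The family (2) depends only on $\mathcal F$, and every real monic polynomial $m$ occurs. The Blaschke product $b$ satisfies $|b|\le1$ on $\mathbb C_+$ and $|b|=1$ on the imaginary axis.

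The entries of $e^{-A\tau}$ belong to $\mathcal F$ exactly when $m(A)=0$. The kernel required in [1, Assumption 1] has the form $Ce^{-A\tau}B$ with $(C,A)$ detectable. That assumption therefore forces $m(A)$ to vanish on all modes that do not decay.

### B. Characteristic Function of the Closed-Loop System

Define

$$\begin{aligned}[G_x\;\;G_u](s,z)&=K_1+zK_2+K_3\big[(sI+M)^{-1}(f(0)-zf(-r))\otimes I\big],\\ \Delta(s,z)&=\begin{bmatrix}sI-A&-zB\\-G_x(s,z)&sI-G_u(s,z)\end{bmatrix}.\end{aligned}\tag{4}$$

The matrix $\Delta(s,e^{-rs})$ is entire, and it differs from $sI$ by a function bounded on $\overline{\mathbb C}_+$. The closed loop is retarded. It is therefore exponentially stable if and only if $h(s)=\det\Delta(s,e^{-rs})$ has no zero in $\overline{\mathbb C}_+$ [15].

*Definition 1:* The plant is *$\mathcal F$-stabilizable at $r$* if some real gains make (1), (2) exponentially stable.

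### C. The Synthesis Inequality

Choose $f$ orthonormal on $[-r,0]$. Let $\eta=(\eta_x,\eta_u)$ stand for $\chi(t-r)$, and let $\xi$ stand for the integral in (2). Treating $\vartheta=(\chi,\eta,\xi)$ as a free vector, put $\zeta=(\chi,\xi)$ and

$$\begin{aligned}\chi^\bullet&=(Ax+B\eta_u,\;K_1\chi+K_2\eta+K_3\xi),\\ \xi^\bullet&=f(0)\otimes\chi-f(-r)\otimes\eta-(M\otimes I)\xi.\end{aligned}\tag{5}$$

Deleting the disturbance and output rows and columns from [1, Th. 1] leaves

$$\begin{gathered}S\succ0,\qquad U\succ0,\qquad \mathcal P+\big(0\oplus(I_d\otimes S)\big)\succ0,\\ \Phi(\vartheta):=2\zeta^\top\mathcal P\zeta^\bullet+|\chi|^2_{S+rU}-|\eta|_S^2-|\xi|^2_{I_d\otimes U}<0\quad(\vartheta\ne0).\end{gathered}\tag{6}$$

Thus (6) is necessary for that synthesis condition, whatever the supply rate. It implies exponential stability by the proof in [1], which uses the functional

$$\zeta^\top\mathcal P\zeta+\int_{-r}^0|\chi(t+\tau)|^2_{S+(\tau+r)U}\,d\tau$$

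and does not use the predictor kernel.

*Definition 2:* The plant is *$\mathcal F$-certifiable at $r$* if (6) holds for some gains and some symmetric $\mathcal P,S,U$.

## III. Internal Model Conditions for the Kernels

The first lemma confines the unstable spectrum to a region determined by the dictionary. It places no bound on the gains.

*Lemma 1:* Suppose the plant is $\mathcal F$-stabilizable at $r$. Let $D=(2p+1)(n+p+pd+1)$ and

$$\Omega=\{s\in\mathbb C_+:\ |b(s)|\,e^{r\operatorname{Re}s}<e^{19D}\}.$$

Then $\Lambda_+\subset\Omega$. Moreover, every circle in $\mathbb C_+\setminus\Omega$ encloses at most $p$ times as many eigenvalues of $A$ as exponents, counting multiplicities.

Our main result shows that this count is the only obstruction to stabilization at every delay.

*Theorem 1:* For a fixed dictionary, the following are equivalent.

1. The plant is $\mathcal F$-stabilizable at every $r>0$.
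2. It is $\mathcal F$-stabilizable on an unbounded set of delays.
3. $\mu(\lambda)\le p\,\kappa(\lambda)$ for all $\lambda\in\Lambda_+$; that is, $\det(sI-A_+)$ divides $m(s)^p$.

Furthermore, for all sufficiently large $r$, the least size of a dictionary that admits stabilizing gains is

$$d_*=\sum_{\lambda\in\Lambda_+}\lceil\mu(\lambda)/p\rceil,\tag{7}$$

even if the dictionary may depend on $r$.

*Remark 1:* A predictor needs as many kernels as the degree of the minimal polynomial of $A_+$. In contrast, (7) depends neither on the Jordan structure nor on the input directions. The proof is constructive. When $A$ has no imaginary eigenvalues, it assigns a finite spectrum that does not depend on $r$.

The next theorem measures the delay that an inexact model can handle.

*Theorem 2:* Suppose $\Lambda_+\neq\emptyset$ and all unstable eigenvalues are semisimple. Put

$$\rho=\min_{\lambda\in\Lambda_+}\frac{1}{\operatorname{Re}\lambda}\ln\frac1{|b(\lambda)|}\in[0,\infty].$$

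There is a constant $c>0$, depending only on $(A,B)$, such that for every dictionary the plant is $\mathcal F$-stabilizable

- at every delay $0<r\le\rho-c\ln(d+2)$, and
- at no delay $r\ge\rho+c(d+1)$.

The second assertion does not need semisimplicity, and its error term cannot be replaced by $o(d)$.

To treat the synthesis inequality, let $\mathcal X_0$ be the spectral subspace of $A$ for $\operatorname{Re}s\le0$. Set $\mathcal U_0=\{0\}$ and

$$\mathcal U_i=\{u\in\mathbb R^p:\ m(A)Bu\in\mathcal X_{i-1}\},\qquad \mathcal X_i=\mathcal X_0+\sum_{k\ge0}A^kB\,\mathcal U_i.\tag{8}$$

Both sequences are nondecreasing and are constant from $i=p$ onward.

*Theorem 3:* For a fixed dictionary, the following are equivalent.

1. The plant is $\mathcal F$-certifiable at every $r>0$.
2. It is $\mathcal F$-certifiable on an unbounded set of delays.
3. $\mathcal U_p=\mathbb R^p$, and every imaginary eigenvalue of $A$ is an exponent.

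*Remark 2:* Assumption 1 of [1] gives $\mathcal U_1=\mathbb R^p$ and includes the imaginary modes, so it implies condition 3 of Theorem 3. When Theorem 1 applies but that condition fails, stabilizing gains exist at every delay, yet the synthesis inequality has no solution once the delay is large.

## IV. Examples

*Example 1:* The plant in [1, Sec. IV] has one input and eigenvalues $-1$ and $0.1$. Its dictionary consists of polynomials together with $e^\tau,e^{2\tau},e^{3\tau},e^{-0.1\tau}$. The last function alone makes (6) feasible at every delay. If it is replaced by $e^{-(0.1+\varepsilon)\tau}$, the supremum of the stabilizable delays becomes $10\ln(1/|\varepsilon|)+O(1)$ as $\varepsilon\to0$.

*Example 2:* Consider $\dot x_1=x_1+x_2$ and $\dot x_2=x_2+u_1(t-r)$, with a second input that is not connected to the plant. A predictor needs both $e^{-\tau}$ and $\tau e^{-\tau}$. The construction behind Theorem 1 uses only $e^{-\tau}$:

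$$\begin{aligned}\dot u_1&=-3u_1+u_2-4e^rx_2-4\int_{-r}^0e^{-\tau}u_1(t+\tau)\,d\tau,\\ \dot u_2&=-3u_2-4e^r\big(4x_1+4x_2+u_1(t-r)\big)-4\int_{-r}^0e^{-\tau}u_2(t+\tau)\,d\tau.\end{aligned}$$

With $\sigma=s-1$, elimination of $x$ gives

$$h(s)=\sigma^2\det\begin{bmatrix}(s+1)^2/\sigma&-1\\4e^{-r\sigma}(s+1)^2/\sigma^2&\big((s+1)^2-4e^{-r\sigma}\big)/\sigma\end{bmatrix}=(s+1)^4$$

for every $r$. However, $\mathcal U_2$ is just the unconnected input direction. For large $r$, no gains satisfy (6) with this dictionary.

*Example 3:* Let $A$ be the upper triangular $4\times4$ Jordan block with eigenvalue $1$, and let $m=(s-1)^2$. The predictor assumption fails, but Theorem 1 applies to both $B=[e_4\;e_2]$ and $B=[e_4\;e_3]$. For the first matrix $\mathcal U_2=\mathbb R^2$, so (6) is feasible at every delay. For the second $\mathcal U_2=\{0\}$, so (6) is infeasible at all large delays. Both gaps therefore occur with $B$ of full column rank.

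## V. Conclusion and Future Studies

An LDSF that handles arbitrarily long delays with a fixed dictionary must contain the unstable spectrum of the plant, but repeated modes can be shared among its channels. Using the same dictionary in the Krasovskiĭ functional imposes a further geometric condition, which (8) decides in at most $p$ steps. Our results concern stability at a known delay. They do not address the best dissipative performance attainable with a minimal dictionary, and the constant in Lemma 1 is not optimized.

## Appendix

### A. Auxiliary Results

We use the following known facts.

- **(F1)** A nonzero function $\sum_{k=0}^La_k(t)e^{-kt}$, with real polynomials $a_k$ of degree less than $\ell$, has fewer than $(L+1)\ell$ real zeros [16, Part V].
- **(F2)** Let $(A_0,B_0)$ be controllable, with $A_0$ having imaginary spectrum. The linear quadratic gain $K$ for the weights $\varepsilon I$ and $I$ makes $A_K=A_0+B_0K$ Hurwitz and tends to zero with $\varepsilon$ [17]. By Kalman's inequality, $\|I+K(sI-A_K)^{-1}B_0\|\le1$ on $\overline{\mathbb C}_+$ [18].
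- **(F3)** The impulse response of a stable, strictly proper, real rational function $g$ of degree $k$ has $L^1$ norm at most twice the sum of its Hankel singular values, hence at most $2k\|g\|_\infty$ [18].

Write $A=A_h\oplus A_0$, where $A_0$ carries exactly the imaginary eigenvalues. Partition $B$ into $B_h,B_0$ and $x$ into $x_h,x_0$. The next lemma adapts the low gain idea of [7].

*Lemma 2:* If $(A_h,B_h)$ is $\mathcal F$-stabilizable at $r$, then so is $(A,B)$.

*Proof:* Let $\Delta_h$ and $h_h$ belong to the stabilized subsystem. The transfer function from an additive input $v$ in (2) to $u(t-r)$ is

$$W(s)=e^{-rs}[0\;\;I]\,\Delta_h(s,e^{-rs})^{-1}[0\;\;I]^\top.\tag{9}$$

It is holomorphic and bounded on $\overline{\mathbb C}_+$. Jacobi's minor identity gives $\det W=e^{-prs}\det(sI-A_h)/h_h$, so $W$ is invertible on the imaginary axis.

Let $\tilde B$ be the sum of the residues of $(sI-A_0)^{-1}B_0W(s)$ at the eigenvalues of $A_0$. It is real. Multiplying the function by $s^k$ changes this sum to $A_0^k\tilde B$, so the function has the same principal parts there as $(sI-A_0)^{-1}\tilde B$. Hence

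$$B_0W=\tilde B+(sI-A_0)V,$$

with $V$ holomorphic and bounded on $\overline{\mathbb C}_+$. If $wA_0=\lambda w$ and $w\ne0$, then $w\tilde B=wB_0W(\lambda)\ne0$. Thus $(A_0,\tilde B)$ is controllable.

Apply (F2) to this pair and set $v=Kx_0$. Then

$$h=h_h\det(sI-A_K)\det\Big(I-\big[I+K(sI-A_K)^{-1}\tilde B\big]KV\Big),$$

which has no zero in $\overline{\mathbb C}_+$ once $\|K\|\|V\|_\infty<1$. ■

### B. Proof of Lemma 1

Rescaling time multiplies the eigenvalues and the exponents by $r$, so we may take $r=1$. Put $L=2p$, $N=n+p(d+1)$ and $\ell=N+1$, so that $D=(L+1)\ell$.

Multiplying the last $p$ rows of $\Delta$ by $m$ gives a polynomial matrix. Expand its determinant in two ways:

$$m(s)^p\det\Delta(s,z)=\sum_{k=0}^Lq_k(s)z^k=\sum_{j=0}^Lg_j(s)(z-e^{-s})^j.\tag{10}$$

Each $q_k$ has degree at most $N$, and $\det(sI-A)$ divides $q_0$. Also $g_0=m^ph$ and $g_j=\sum_k\binom kjq_ke^{-(k-j)s}$.

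Each multiplied row is $m$ times an entire row, plus $z-e^{-s}$ times a polynomial row. By multilinearity, $g_j/m^{p-j}$ is entire for $j\le p$.

*Step 1: A zero-free majorant.* The function $E=g_0/b^p$ is holomorphic and zero-free on $\mathbb C_+$, and $E/s^N\to1$ at infinity there. Consider a horizontal line that avoids the exponents, and normalize all arguments to vanish at its right end.

By (F1), $\operatorname{Re}g_0$ has fewer than $D$ zeros on this line. Between consecutive zeros the argument changes by at most $\pi$, so $|\arg g_0|\le\pi D$. Each factor of $b$ contributes at most $\pi$, since its numerator and denominator have the same imaginary part. As $pd\le D/3$, we obtain $|\arg E|\le4\pi D/3$. By continuity this holds on all of $\mathbb C_+$.

Thus $E^{1/(3D)}$ maps $\mathbb C_+$ into itself. The Schwarz–Pick lemma gives

$$|E'(s)/E(s)|\le3D/\operatorname{Re}s.\tag{11}$$

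*Step 2: Recovering the coefficients.* We isolate each term with a differential operator, a classical device for exponential polynomials (compare [9]). Fix an imaginary $s_0$ and put $s_1=s_0+4\ell$. By (11),

$$|g_0|\le|E|\le64^D|E(s_1)|\qquad\text{on }|s-s_1|\le3\ell.$$

Let $\|\cdot\|$ be the maximum modulus on $|s-s_1|\le2\ell$. For $j\le L\ell$ we have $j!\ell^{-j}\le L^j$, so Cauchy's estimate gives $\|g_0^{(j)}\|\le L^j64^D|E(s_1)|$. With $\partial=d/ds$ and products over $i\in\{0,\dots,L\}\setminus\{k\}$,

$$\prod_i(\partial+i)^\ell g_0=e^{-ks}\prod_i(\partial+i-k)^\ell q_k.$$

The left side has norm at most $(2L)^{L\ell}64^D|E(s_1)|$.

For polynomials of degree at most $N$, Bernstein's inequality gives $\|q'\|\le\|q\|/2$. Hence $\|(\partial+j)q\|\ge|j|\|q\|/2$ for every nonzero integer $j$. Furthermore,

$$\prod_i\frac{|i-k|}2=\frac{k!(L-k)!}{2^L}\ge\Big(\frac L{4e}\Big)^L,\qquad\|e^{ks}\|\le e^{6L\ell}.$$

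It follows that $\|q_k\|\le(8e^7)^{L\ell}64^D|E(s_1)|$. Doubling the radius multiplies the maximum of $|q_k|$ by at most $2^N$. Therefore

$$|q_k(s_0)|\le e^{14D}|E(s_0+4\ell)|,\qquad|g_j(s_0)|\le e^{15D}|E(s_0+4\ell)|.\tag{12}$$

*Step 3: Comparison.* The function

$$\frac{g_j(s)}{b(s)^{\max(p-j,0)}E(s+4\ell)}$$

is holomorphic and bounded on $\overline{\mathbb C}_+$. By (12) and the maximum principle, its modulus is at most $e^{15D}$.

Let $s\in\mathbb C_+\setminus\Omega$. Then $b(s)\ne0$, $g_0(s)\ne0$ and $\operatorname{Re}s\ge19D\ge4\ell$. Inequality (11) gives $|E(s+4\ell)|\le8^D|E(s)|$, so $|g_j|\le e^{18D}|b|^{-j}|g_0|$. Setting $z=0$ in (10) yields

$$|q_0-g_0|\le e^{18D}|g_0|\sum_{j\ge1}e^{-19Dj}<|g_0|.$$

In particular $q_0(s)\ne0$, which proves $\Lambda_+\subset\Omega$. By Rouché's theorem, $q_0$ and $m^ph$ have equally many zeros inside any circle in $\mathbb C_+\setminus\Omega$. Since $h$ has none there and $\det(sI-A)$ divides $q_0$, the count follows. ■

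### C. Proof of Theorem 1

The implication 1)⇒2) is immediate. For 2)⇒3), take a small circle around $\lambda\in\Lambda_+$ whose closed disc contains no exponent other than possibly $\lambda$. For large $r$ the circle avoids $\Omega$, so Lemma 1 gives $\mu(\lambda)\le p\kappa(\lambda)$.

For 3)⇒1), Lemma 2 lets us assume that $A$ has no imaginary eigenvalues. We prove by induction on $p$ that there is a stabilizing LDSF that uses no past values of $x$. If $p=0$, then $A$ is Hurwitz. Let $p\ge1$.

*Step 1: A cyclic quotient.* We construct a real surjection $\Pi$ with $\Pi A=A_1\Pi$ such that:

- $A_1$ is cyclic, has only unstable eigenvalues, and satisfies $m(A_1)=0$;
- each unstable eigenvalue $\lambda$ of $A|_{\ker\Pi}$ has geometric multiplicity at most $p-1$ and algebraic multiplicity at most $(p-1)\kappa(\lambda)$.

Regard $\mathbb R^n$ as an $\mathbb R[s]$-module, and let $\Pi$ vanish on its stable part. Consider the primary component of an unstable $\lambda$, with real irreducible polynomial $\varpi$ and $\kappa=\kappa(\lambda)$. By stabilizability it is $\bigoplus_{i=1}^p\mathbb R[s]/(\varpi^{n_i})$, where $n_1\ge\dots\ge n_p\ge0$ and $\sum n_i\le p\kappa$. Denote the generators by $a_i$.

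If $n_1\le\kappa$, project onto the first summand. Otherwise $p\ge2$ and $n_p<\kappa$. In that case map onto $\mathbb R[s]/(\varpi^\kappa)$ by

$$a_1\mapsto1,\qquad a_p\mapsto\varpi^{\kappa-n_p},\qquad a_i\mapsto0\quad(1<i<p).$$

The kernel is generated by the $p-1$ elements $a_2,\dots,a_{p-1}$ and $\varpi^{\kappa-n_p}a_1-a_p$. The multiplicity of $\lambda$ on it is $\mu(\lambda)-\kappa$. Taking the direct sum over the components gives $\Pi$.

*Step 2: A plant with one input fewer.* The pair $(A_1,\Pi B)$ is controllable and $A_1$ is cyclic, so a generic input direction controls it. After a change of input basis, write $u=(u_1,u')$ and $B=[B_1\;B_2]$ with $(A_1,\Pi B_1)$ controllable. Choose a row $H_1$ and a scalar $H_2$ that make $\left[\begin{smallmatrix}A_1&\Pi B_1\\H_1&H_2\end{smallmatrix}\right]$ Hurwitz. For a row $H_3$ to be chosen, set

$$\tilde A=\begin{bmatrix}A&B_1\\H_1\Pi&H_2\end{bmatrix},\qquad\tilde B=\begin{bmatrix}B_2\\H_3\end{bmatrix}.$$

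The matrix $\tilde A$ acts as $A$ on $\ker\Pi\oplus0$ and is Hurwitz on the quotient. It therefore has no imaginary eigenvalues, and its unstable Jordan structure is that of $A|_{\ker\Pi}$.

We claim that some $H_3$ makes $(\tilde A,\tilde B)$ stabilizable. Suppose $(w,\omega)$ is a left eigenvector for an unstable eigenvalue and annihilates $\tilde B$. If $\omega=0$, then $w$ is a left eigenvector of $A$ with $wB=0$, which is impossible. Otherwise we may take $\omega=1$, and then $H_3=-wB_2$. The left eigenvectors with $\omega=1$ form an affine space of dimension at most $p-2$. Hence only finitely many proper affine subspaces of $\mathbb R^{1\times(p-1)}$ are excluded, which proves the claim.

*Step 3: The controller.* By induction, $(\tilde A,\tilde B)$ has a stabilizing LDSF with a constant state gain $[\tilde K_x\;\tilde K_u]$ and an input gain with transfer function $\tilde G(s)$. Use this law for $\dot u'$, substituting $(x(t),u_1(t-r))$ for its plant state. Complete it by

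$$\dot u_1=H_1\Big(e^{A_1r}\Pi x(t)+\int_{-r}^0e^{-A_1\tau}\Pi Bu(t+\tau)\,d\tau\Big)+H_2u_1+H_3u'.$$

Since $m(A_1)=0$, this is an LDSF with dictionary $f$, and it uses no past values of $x$.

Put $z=e^{-rs}$ and $\Psi=\int_{-r}^0e^{(sI-A_1)\tau}d\tau$, so that $\Psi(sI-A_1)=I-ze^{A_1r}$. In the characteristic matrix, multiply the $u_1$ row by $z$, subtract $H_1\Psi\Pi$ times the plant rows, and divide the $u_1$ column by $z$. The determinant is unchanged, and the result is

$$\begin{bmatrix}sI-A&-B_1&-zB_2\\-H_1\Pi&s-H_2&-zH_3\\-\tilde K_x&-\tilde K_u&sI-\tilde G(s)\end{bmatrix}.$$

This is the characteristic matrix of the stabilized plant $(\tilde A,\tilde B)$. The induction is complete. It also shows that $h$ is a polynomial independent of $r$.

*Step 4: The least dictionary.* The choice $\kappa(\lambda)=\lceil\mu(\lambda)/p\rceil$ attains (7). Conversely, let $d<d_*$. Fix $R>0$ such that the closed discs of radius $R$ around the points of $\Lambda_+$ are disjoint and lie in $\mathbb C_+$.

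Around each such point, one of the circles of radii $iR/(d+1)$, $1\le i\le d+1$, has distance at least $\delta=R/(2d+2)$ from every exponent. On that circle, each factor of $b$ has modulus at least $\delta/(\delta+2\operatorname{Re}s)$. The chosen circles therefore avoid $\Omega$ once $r$ exceeds a bound independent of the dictionary. If stabilizing gains existed, Lemma 1 would give $d\ge d_*$, a contradiction. ■

### D. Proof of Theorem 2

The second assertion follows from $\Lambda_+\subset\Omega$. For the first, it suffices to stabilize $(A_+,B_+)$, since the stable modes need no feedback and Lemma 2 handles the imaginary ones.

Fix a Hurwitz matrix $\mathcal H=\left[\begin{smallmatrix}A_+&B_+\\H_1&H_2\end{smallmatrix}\right]$ and consider

$$\dot u=H_1e^{A_+r}x+H_2u+\int_{-r}^0\big(H_1e^{-A_+\tau}B_+-\epsilon(\tau+r)\big)u(t+\tau)\,d\tau.\tag{13}$$

Substituting the predicted state for $x$ gives

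$$h(s)=\det\Big(sI-\mathcal H+\Big(0\oplus\int_{-r}^0\epsilon(\tau+r)e^{s\tau}d\tau\Big)\Big).$$

Thus (13) is stabilizing whenever

$$\|\epsilon\|_{L^1(0,r)}\,\|(sI-\mathcal H)^{-1}\|_\infty<1.\tag{14}$$

By semisimplicity, $H_1e^{-A_+\tau}B_+=\sum_{\lambda\in\Lambda_+}C_\lambda e^{-\lambda\tau}$. Following the classical error formula for Müntz approximation, let $\epsilon$ have the Laplace transform

$$b(s)\sum_{\lambda\in\Lambda_+}C_\lambda\frac{e^{\lambda r}b(\lambda)}{s+\lambda}.$$

As a function of $\tau+r\ge0$, the kernel in (13) then has the transform

$$\sum_{\lambda\in\Lambda_+} C_\lambda e^{\lambda r}\,\frac{1-b(\lambda)b(s)}{s+\lambda}.$$

For each $\lambda$, either $b(\lambda)b(-\lambda)=1$, or $\lambda$ is an exponent and $b(\lambda)=0$. In both cases the denominator of the term divides that of $b$. The kernel is real, so its entries belong to $\mathcal F$.

Applying (F3) to each entry gives

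$$\|\epsilon\|_{L^1}\le c_1(d+n)\max_{\lambda\in\Lambda_+}|b(\lambda)|e^{r\operatorname{Re}\lambda},$$

where $c_1$ depends only on the plant. Hence (14) holds for $r\le\rho-c\ln(d+2)$ if $c$ is large enough.

Finally, let $\mathcal F$ consist of the polynomials of degree less than $d$, so that $\rho=0$. Use the Taylor polynomial of the predictor kernel in (13). For $r\le d/(4\|A_+\|)$, its $L^1$ error is $O\big(d(e^{5/4}/4)^d\big)$, which tends to zero. The delay limit therefore grows at least linearly in $d$. ■

### E. Proof of Theorem 3

Again 1)⇒2) is immediate. Steps 1 and 2 prove 2)⇒3), and Steps 3 and 4 prove 3)⇒1).

*Step 1: A frequency inequality.* Suppose (6) holds along a sequence $r\to\infty$. Fix a nondegenerate compact segment $J$ of the imaginary axis that contains no exponent. Put

$$\alpha=(sI+M)^{-1}f(0),\qquad\beta=(sI+M)^{-1}f(-r).$$

For a unit vector $a$, the function $\varphi=a^\top f$ has norm one in $L^2(-r,0)$. The numbers $a^\top\alpha$ and $a^\top\beta$ are the values at $0$ and $-r$ of $(s+d/d\tau)^{-1}\varphi$, with the inverse taken on the complex span of $\mathcal F$. This space is finite-dimensional and translation invariant. The two values are therefore bounded by a constant times the norms of $\varphi$ on $(-1,0)$ and $(-r,-r+1)$, uniformly for $s\in J$ and $r\ge1$. In particular, $|\alpha|^2,|\beta|^2\le r/4$ on $J$ for large $r$.

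Write $\Delta(s,z)=\Delta_0(s)-z\Delta_1(s)$. Suppose $s\in J$ and $\Delta_0\chi=\Delta_1\eta$ with $(\chi,\eta)\ne0$. For $\xi=\alpha\otimes\chi-\beta\otimes\eta$, we have $\zeta^\bullet=s\zeta$ and

$$|\xi|^2_{I\otimes U}\le\tfrac r2\big(|\chi|_U^2+|\eta|_U^2\big).$$

The term containing $\mathcal P$ vanishes in the Hermitian extension of (6), leaving

$$|\chi|_\Sigma<|\eta|_\Sigma,\qquad\Sigma=S+\tfrac r2U.\tag{15}$$

Taking $\eta=0$ shows that $\Delta_0$ is invertible on $J$. Hence $J$ contains no eigenvalue of $A$. Since $J$ was arbitrary, every imaginary eigenvalue is an exponent.

*Step 2: The subspace condition.* Let $T=\Sigma^{1/2}\Delta_0^{-1}\Delta_1\Sigma^{-1/2}$. By (15), $\|T\|\le1$ on $J$. Let $q$ be the polynomial $m^p\det\Delta_0$, scaled to have maximum modulus one on $J$. By Cramer's rule, $q$ and $qT$ are polynomials of degree at most $n+p(d+1)$, and both are uniformly bounded on $J$. Along a subsequence they converge, and the limit of $q$ is nonzero.

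Choose a circle $\mathcal C\subset\mathbb C_+$ that encloses $\Lambda_+$ and avoids the exponents and the zeros of this limit. Then $e^{-rs}T\to0$ uniformly on $\mathcal C$.

By stability, $Z=m\,\Delta(s,e^{-rs})^{-1}\Delta_1$ is holomorphic on $\mathbb C_+$. Its first $n$ rows $Z_x$ satisfy

$$(sI-A)Z_x=[0\;B](mI+e^{-rs}Z)=m\,[0\;B]\,\Sigma^{-1/2}(I-e^{-rs}T)^{-1}\Sigma^{1/2}.$$

Let $\Pi$ be the quotient map by $\mathcal X_p$, with $\Pi A=\bar A\Pi$, and put $Y=\Pi[0\;B]\Sigma^{-1/2}$. Cauchy's theorem gives

$$\oint_{\mathcal C}m(s)(sI-\bar A)^{-1}Y(I-e^{-rs}T)^{-1}ds=0.$$

All eigenvalues of $\bar A$ lie inside $\mathcal C$, so $\|m(\bar A)Y\|=o(1)\|Y\|$.

On the other hand, $\mathcal U_{p+1}=\mathcal U_p$ implies that $m(\bar A)$ is injective on the range of $\Pi B$. This fixed subspace contains the columns of $Y$. Thus $Y=0$ for large $r$, and $\Pi B=0$. It follows that $\mathcal U_p=\mathcal U_{p+1}=\mathbb R^p$.

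*Step 3: A certificate without imaginary modes.* Assume condition 3 and, for now, $A=A_h$. In bases adapted to (8), both $A$ and $B$ are block upper triangular. Block $0$ is Hurwitz and has no input of its own. A Lyapunov matrix together with $S=U=\varepsilon I$ certifies it for small $\varepsilon$.

Every other diagonal pair $(A_i,B_i)$ is controllable, has only unstable eigenvalues, and satisfies $m(A_i)=0$. Empty blocks are allowed. Consider one such pair in isolation. Write $e^{-A_i\tau}B_i=\Gamma(f(\tau)\otimes I)$, and put $\psi=\Gamma\xi_u$, where $\xi_u$ is the input part of $\xi$. Linear independence gives $\Gamma(M\otimes I)=-A_i\Gamma$. By (5),

$$\psi^\bullet=A_i\psi+B_iu-e^{A_ir}B_i\eta_u.\tag{16}$$

Hence $y=e^{A_ir}x+\psi$ satisfies $y^\bullet=A_iy+B_iu$.

Choose $u^\bullet$ linear in $(y,u)$, and a positive definite quadratic form in $(y,u)$ whose derivative is $-|y|^2-(2+r)|u|^2$. Use this form for $\zeta^\top\mathcal P\zeta$, with $S=U=\varepsilon I\oplus I$. The positivity conditions in (6) hold, and

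$$\Phi=-|y|^2-|u|^2-|\eta_u|^2-|\xi_u|^2+\varepsilon\big((1+r)|x|^2-|\eta_x|^2-|\xi_x|^2\big).$$

Since $x$ is linear in $(y,\xi_u)$, this is negative definite for small $\varepsilon$.

In the coupled plant, the form of block $i$ acquires only cross terms with blocks $j>i$. A sum of the certificates with sufficiently rapidly increasing positive weights therefore satisfies (6).

*Step 4: Adding the imaginary modes.* The spaces $\mathcal U_i$ are the same for $(A_h,B_h)$ and $(A,B)$, so Step 3 certifies $(A_h,B_h)$. Let $\zeta,\vartheta,\Phi$ refer to that subsystem, and add an input $v$ to $u^\bullet$. After scaling the certificate,

$$\Phi\le-2\delta|\vartheta|^2+|v|^2\quad\text{for some }\delta>0.\tag{17}$$

Let $\lambda$ be an eigenvalue of $A_0$, and suppose $\zeta^\bullet=\lambda\zeta$. Since $\lambda$ is an exponent, $a^\top f=e^{-\lambda\tau}$ for some $a$, and $a^\top(\lambda I+M)=0$. Applying $a^\top\otimes I$ to the second equation of (5) gives $\eta=e^{-r\lambda}\chi$. By (16), each block then has $\psi=\int_{-r}^0e^{(\lambda I-A_i)\tau}B_iu\,d\tau$. The controller depends on $\xi$ only through these vectors. Consequently $\Delta_h(\lambda,e^{-r\lambda})\chi=(0,v)$, and $\eta_u=W(\lambda)v$ with $W$ from (9).

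A linear functional that vanishes on the kernel of a linear map factors through that map. For each left eigenvector $w$ of $A_0$ at $\lambda$, there is thus a row $t_w$ such that

$$wB_0(W(\lambda)v-\eta_u)=t_w(\zeta^\bullet-\lambda\zeta)\qquad\text{for all }(\vartheta,v).$$

Choose bases of the left eigenspaces, and the corresponding rows, compatibly with conjugation. Take a real matrix $F$ with $wF=t_w$ on these bases. Then $\tilde x=x_0+F\zeta$ satisfies

$$\tilde x^\bullet=A_0\tilde x+B'v+H\vartheta,\qquad wH=0,\qquad wB'=wB_0W(\lambda)\ne0$$

for every left eigenvector $w$. In particular, $(A_0,B')$ is controllable.

There is an $X\succ0$ with

$$A_0X+XA_0^\top-B'B'^\top+\delta^{-1}HH^\top\prec0.\tag{18}$$

Inequalities of this kind are studied in [19]; we include a short argument. If (18) were infeasible, separation would give a nonzero $Q\succeq0$ with $A_0^\top Q+QA_0\succeq0$ and $\operatorname{tr}Q(\delta^{-1}HH^\top-B'B'^\top)\ge0$. Then $e^{-A_0^\top t}Qe^{-A_0t}\preceq Q$ for $t\ge0$. Hence $\ker Q$ is invariant under $A_0$, and $Qe^{-A_0t}$ is bounded for $t\ge0$. Since the spectrum is imaginary, the rows of $Q$ are combinations of left eigenvectors. This gives $QH=0$, then $QB'=0$, and finally $Q=0$ by controllability, a contradiction.

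With $v=-B'^\top X^{-1}\tilde x$, inequality (18) yields

$$2\tilde x^\top X^{-1}\tilde x^\bullet\le-\delta'|\tilde x|^2-|v|^2+\delta|\vartheta|^2$$

for some $\delta'>0$. Add $\tilde x^\top X^{-1}\tilde x$ to the certificate, and extend $S$ and $U$ by $\varepsilon I$ on $x_0$. The positivity conditions hold. By (17), the new form is at most

$$-\delta|\vartheta|^2-\delta'|\tilde x|^2+\varepsilon\big((1+r)|\tilde x-F\zeta|^2-|\eta_{x_0}|^2-|\xi_{x_0}|^2\big),$$

which is negative definite for small $\varepsilon$. ■

## References

[1] Q. Feng, C. Zhang, and B. Wei, "Dynamical state feedback control for linear input delay systems, Part I: Dissipative stabilization via semidefinite programming," arXiv:2311.14944.

[2] A. Manitius and A. Olbrot, "Finite spectrum assignment problem for systems with delays," *IEEE Trans. Autom. Control*, vol. 24, 1979.

[3] Z. Artstein, "Linear systems with delayed controls: A reduction," *IEEE Trans. Autom. Control*, vol. 27, 1982.

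[4] Y. Fiagbedzi and A. Pearson, "Feedback stabilization of linear autonomous time lag systems," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[5] S. Mondié and W. Michiels, "Finite spectrum assignment of unstable time-delay systems with a safe implementation," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[6] V. Kharitonov, "Predictor-based controls: The implementation problem," *Differential Equations*, vol. 51, 2015.

[7] Z. Lin and H. Fang, "On asymptotic stabilizability of linear systems with delayed input," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[8] B. Zhou, Z. Lin, and G.-R. Duan, "Truncated predictor feedback for linear systems with long time-varying input delays," *Automatica*, vol. 48, 2012.

[9] V. Kharitonov, S.-I. Niculescu, J. Moreno, and W. Michiels, "Static output feedback stabilization: Necessary conditions for multiple delay controllers," *IEEE Trans. Autom. Control*, vol. 50, 2005.

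[10] M. Najafi, S. Hosseinnia, F. Sheikholeslam, and M. Karimadini, "Closed-loop control of dead time systems via sequential sub-predictors," *Int. J. Control*, vol. 86, 2013.

[11] X. Yu and W. Lin, "Compensation of input/output delays for retarded systems by sequential predictors: A Lyapunov-Halanay method," arXiv:2603.12439.

[12] J.-P. Toledo-Zucco, F. Gouaisbaut, and G. Chapput, "Reduced-order Smith predictor for state feedback control with guaranteed stability," arXiv:2512.02579.

[13] M. Bajodek, A. Seuret, and F. Gouaisbaut, "On the necessity of sufficient LMI conditions for time-delay systems arising from Legendre approximation," *Automatica*, vol. 159, 2024; arXiv:2207.08423.

[14] B. Francis and W. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[15] J. Hale and S. Verduyn Lunel, *Introduction to Functional Differential Equations*. Springer, 1993.

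[16] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*. Springer, 1976.

[17] Z. Lin, *Low Gain Feedback*. Springer, 1999.

[18] K. Zhou, J. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[19] C. Scherer, "$H_\infty$-control by state-feedback for plants with zeros on the imaginary axis," *SIAM J. Control Optim.*, vol. 30, 1992.
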